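# Conjugate Times and an Exact Riccati Test for Optimal Control Problems with Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with a vector control, a free final state and several pure state constraints of arbitrary orders. The extremal is assumed to have a continuous control of bounded variation and no contact at the initial or final time. It also satisfies the strengthened Legendre-Clebsch condition, linear independence, and a technical condition that is automatic for a single constraint. The contact sets are otherwise arbitrary. We show that quadratic growth holds if and only if the Jacobi system, with finitely many suitable jumps added, has no conjugate time. Assume in addition strict complementarity, with nondegenerate touch points for constraints of order at least three. Then the test reduces to one Riccati equation, and a Morse index theorem holds. In that case $O(\alpha^{-1/2})$ jumps suffice, where $\alpha$ is the growth constant, however many junction points there are. The exponent is optimal.

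**Key-words:** Optimal control, state constraint, conjugate time, Riccati equation, Morse index, quadratic growth.

## 1 Introduction

For an unconstrained problem satisfying the strengthened Legendre-Clebsch condition, three properties of an extremal are equivalent: quadratic growth, absence of conjugate times, and solvability of a Riccati equation on the whole time interval. The last two are checked by integrating a differential equation. Moreover, the number of conjugate times gives the Morse index, see Hestenes [11]. Zeidan [21] obtained necessary and sufficient conditions of Riccati type for mixed control-state constraints. Index theorems and second-order tests for other classes of extremals can be found in [1, 2].

For pure state constraints, Riccati equations have served as sufficient conditions, see Maurer [16], Malanowski and Maurer [14], and Malanowski, Maurer and Pickenhain [15]. Bonnans and Hermant [5] characterized quadratic growth for one constraint and finitely many junction points. Their condition is the positivity, on an infinite-dimensional cone, of the Hessian of the Lagrangian corrected by the curvature term of Kawasaki [12]. The extensions [6, 7] also make structural assumptions on the contact sets. The abstract theory of Christof and Wachsmuth [8] makes none, but leaves the curvature to be computed in each application.

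Two difficulties are pointed out in [5, Remarks 5.3 and 5.4]. First, the exact condition is hard to check, while the known Riccati tests may ask for too much. Second, junction points can accumulate, as in the example of Robbins [17]. The second difficulty aggravates the first, since a test that proceeds arc by arc would need infinitely many junction conditions. We know of no published Riccati test that is necessary and sufficient for this class of problems.

We show that the arc structure can be ignored. We keep the Jacobi system of the Hessian of the Lagrangian, which involves no reduction on boundary arcs, and add rank-one jumps at finitely many contact times. We call such a list of jumps a *sample*. Under the regularity assumptions (A0)-(A4) below, we prove the following.

1. Quadratic growth holds if and only if some sample has no conjugate time (Theorem 4.1). No complementarity is assumed, and the jumps are piecewise linear. Under the strict complementarity condition (SC) they are linear, and the test is a single Riccati equation.
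2. Under (SC), the extremal has finitely many conjugate times of positive multiplicity, and the multiplicities add up to the index plus the nullity. These times are monotone limits of those of samples (Theorem 5.1).
3. Under (SC), growth with constant $\alpha\le1$ is certified by a sample with at most $C\alpha^{-1/2}$ jumps (Theorem 6.1). The constant $C$ depends on bounds for the data and on the constants in the regularity assumptions. It does not depend on the number of junction points, their spacing, or the curvature coefficients. The exponent cannot be improved (Proposition 6.2).

The third result is the hardest. The multipliers of the accessory problem are derivatives of splines of different degrees, on unrelated and arbitrarily irregular knots. We show, by induction on the number of constraints, that all but $O(1/\varepsilon)$ knots can be deleted at a cost $O(\varepsilon^2)$.

Several classical ideas are used. The curvature is computed as a second-order epi-derivative [18, 8]. Keeping finitely many constraints to obtain lower bounds is Weinstein's method of intermediate problems [19], and the reduction to a matrix is of Birman-Schwinger type. Multiplicities are counted in the manner of [11, 13]. The deletion of knots combines hole filling [20], which yields an exponential decay similar to Demko's [9], with adaptive partitions in the spirit of Birman and Solomyak [3].

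Section 2 gives the assumptions, and section 3 computes the accessory problem. Sections 4, 5 and 6 prove the three results in turn. Two cutoff lemmas are in the appendix.

## 2 Framework

### 2.1 Problem and assumptions

The control belongs to $L^\infty(0,T;\mathbb R^m)$ and the state takes values in $\mathbb R^n$. The problem is

$$(\mathcal P)\qquad \min\ J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),$$

$$\dot y=f(u,y),\quad y(0)=y_0,\qquad g_i(y(t))\le0\quad(t\in[0,T],\ i=1,\dots,r).$$

Set $H:=\ell+pf$. Subscripts $u,y$ denote derivatives and a star denotes transposition. The norm and scalar product of $L^2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

We fix an *extremal*. It consists of a feasible trajectory $(u,y)$, nonnegative measures $\eta_i$ and a costate $p$ of bounded variation, such that

$$-dp=H_y\,dt+\sum_i g_{i,y}\,d\eta_i,\qquad p(T)=\phi_y,\qquad H_u=0\ \text{a.e.},$$

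and $S_i\subset I_i$, where

$$x_i:=-g_i(y),\qquad I_i:=\{t:\ x_i(t)=0\},\qquad S_i:=\operatorname{supp}\eta_i .$$

Derivatives of the data are evaluated along this extremal. Let $S_i^0$ be the set of isolated points of $S_i$. The following assumptions are in force in the whole paper.

**(A0)** The data are $C^\infty$. With $g_i^{(0)}:=g_i$ and $g_i^{(l+1)}:=g^{(l)}_{i,y}f$, there is an integer $q_i\ge1$, the order of $g_i$, such that $g_i^{(l)}$ does not depend on $u$ for $l<q_i$.

**(A1)** The control $u$ is continuous and of bounded variation, and $I_i\subset(0,T)$ for all $i$.

**(A2)** For some $\gamma>0$, $H_{uu}\ge\gamma\,\mathrm{Id}$ a.e.

**(A3)** For each $t$, the rows $D_i(t):=-g^{(q_i)}_{i,u}(u(t),y(t))$ such that $t\in I_i$ are linearly independent.

**(A4)** If $q_i\ge3$, $\tau\in S_i^0$ and $\ddot x_i(\tau)=0$, then $c_{i\tau}:=\lim_{t\to\tau}x_i(t)/(t-\tau)^4$ exists and is finite.

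Conditions ensuring that $u$ is Lipschitz are given in [10, 4]. By (A1), $x_i$ is $C^{q_i}$. Taking the jump of $H_u=0$ and using (A3) shows that $\eta_i$ has no atom when $q_i=1$. Thus $S_i^0$ is empty in that case.

**Remark 2.1.** Assumption (A4) holds whenever $x_i$ is $C^4$, hence if $q_i\ge4$. It also holds if $r=1$ and $q=3$. Indeed, with $\eta(t):=\eta([0,t])$, the function
$$\hat p:=p+\eta g_y-\Big(\int_0^t\eta\,ds\Big)g_y^{(1)}$$
is $C^1$, and $H(\cdot,y,\hat p)-H(\cdot,y,p)$ is constant in the control. By the implicit function theorem $u$ is $C^1$, so that $x$ is $C^4$.

The next condition is assumed only where stated. It makes (A4) void, and it allows infinitely many arcs and touch points.

**(SC)** For all $i$, $I_i=S_i$. If $q_i\ge3$, then $\ddot x_i(\tau)>0$ for all $\tau\in S_i^0$.

We say that *growth holds with constant* $\alpha\ge0$ if

$$J(\tilde u)\ge J(u)+\tfrac\alpha2\|\tilde u-u\|^2\quad\text{for all feasible }\tilde u\text{ close to }u\text{ in }L^\infty .$$

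For $\alpha=0$ this says that $u$ is a local solution. *Quadratic growth* means growth with some $\alpha>0$.

### 2.2 Linearization

For $v\in L^2$, let $z_v$ solve $\dot z=f_yz+f_uv$, $z(0)=0$, and set $h_i[v]:=-g_{i,y}z_v$. With $E_i:=-g_{i,y}^{(q_i)}$,

$$h_i[v]^{(l)}=-g^{(l)}_{i,y}z_v\quad(l<q_i),\qquad h_i[v]^{(q_i)}=D_iv+E_iz_v. \tag{1}$$

The Hessian of the Lagrangian is

$$Q(v):=\int_0^T D^2_{(u,y)}H\,(v,z_v)^2\,dt+\sum_i\int_0^T z_v^*g_{i,yy}z_v\,d\eta_i+z_v(T)^*\phi_{yy}z_v(T).$$

It is the sum of $\int v^*H_{uu}v\,dt$ and a sequentially weakly continuous form. Hence, for $0\le\alpha<\gamma$:

**(L)** $Q-\alpha\|\cdot\|^2$ is sequentially weakly lower semicontinuous, and its lower limit is positive along any sequence of unit vectors converging weakly to $0$.

For a control $\tilde u$ with state $\tilde y$, set $x_i[\tilde u]:=-g_i(\tilde y)$ and $\mathcal M(\tilde u):=\sum_i\int x_i[\tilde u]\,d\eta_i$. As $\|v\|_\infty\to0$,

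$$J(u+v)-J(u)=\tfrac12Q(v)+\mathcal M(u+v)+o(\|v\|^2), \tag{2}$$

$$x_i[u+v]=x_i+h_i[v]+O(\|v\|^2)\quad\text{in }C^{q_i-1}. \tag{3}$$

These standard expansions follow from [5, Lemmas 4.1 and 4.2], whose proofs do not depend on $m$ and $r$.

Let $O_i^\rho$ be the open $\rho$-neighborhood of $I_i$. By compactness, we can fix $\rho,\beta>0$ such that $O_i^\rho\subset(0,T)$ and, for each $t$, the rows $D_i(t)$ with $t\in O_i^\rho$ have Gram matrix at least $\beta\,\mathrm{Id}$. Set $O_i:=O_i^{\rho/2}$.

A constant is called *structural* if it depends only on:

- $m,n,r$, the orders, and $T,\gamma,\rho,\beta$;
- bounds for $|\phi_{yy}|$ and $\int|g_{i,yy}|\,d\eta_i$;
- bounds for the supremum and total variation, along the extremal, of $f_u$, $f_y$, $D^2_{(u,y)}H$ and the first derivatives of the $g_i^{(l)}$, $l\le q_i$.

The letter $C$ denotes a structural constant, which may change from line to line.

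**Lemma 2.1.** *There is a linear map $R:\prod_iH^{q_i}(0,T)\to L^2$, of norm at most $C$, such that $h_i[R\varphi]=\varphi_i$ on $O_i$ for all $i$. It maps $\prod_iW^{q_i,\infty}$ continuously into $L^\infty$. If $\varphi=0$ on $[0,s]$, then $R\varphi=0$ on $[0,s]$.*

*Proof.* We construct $v=R\varphi$ forward in time (compare [6]). When the left end of a component $(a,b)$ of $O_i^\rho$ is reached, let $\psi$ be the Taylor polynomial of degree $q_i-1$ of $h_i[v]$ at $a$. By (1) it is a linear function of $z_v(a)$. On $(a,b)$, set $\tilde\varphi_i:=\chi\varphi_i+(1-\chi)\psi$, where $\chi$ is a translate of a fixed smooth function, equal to $0$ near $a$ and to $1$ after $a+\rho/2$.

Let $v(t)$ be the least-norm solution of
$$D_iv+E_iz_v=\tilde\varphi_i^{(q_i)}\quad\text{for all } i \text{ such that } t\in O_i^\rho .$$
This gives a linear differential equation for $z_v$ on each of finitely many successive intervals. By (1), $h_i[v]=\tilde\varphi_i$ on $O_i^\rho$. Moreover
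$$|v(t)|\le C\sum_i\sum_{l\le q_i}|\varphi_i^{(l)}(t)|+C\sup_{[0,t]}|z_v|,$$
and Gronwall's lemma gives the remaining assertions. □

## 3 The Accessory Problem

The critical cone is
$$\mathcal C:=\{v\in L^2:\ h_i[v]\ge0\text{ on }I_i,\ \ h_i[v]=0\text{ on }S_i,\ \text{ for all }i\}.$$
For $\tau\in S_i^0$, let $\nu_{i\tau}:=\eta_i(\{\tau\})>0$ and define, in $[0,+\infty]$,

$$\kappa_{i\tau}:=\frac{\nu_{i\tau}}{\ddot x_i(\tau)},\qquad \kappa'_{i\tau}:=\begin{cases}\nu_{i\tau}/(8c_{i\tau})&\text{if }q_i\ge3\text{ and }\ddot x_i(\tau)=0,\\0&\text{otherwise.}\end{cases}$$

Write $s^-:=\min(s,0)$. We use the convention $\infty\cdot0=0$ and omit terms whose coefficient is zero. Set

$$\Gamma(v):=\sum_i\sum_{\tau\in S_i^0}\Big(\kappa_{i\tau}\,\dot h_i[v](\tau)^2+\kappa'_{i\tau}\big(\ddot h_i[v](\tau)^-\big)^2\Big)\quad\text{if }v\in\mathcal C,$$

and $\Gamma(v):=+\infty$ otherwise. The cost of the accessory problem is $\Omega:=Q+\Gamma$. Under the hypotheses of [5], it is the form that appears there.

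**Proposition 3.1.** (i) *Let $u_k=u+\varepsilon_kv_k$ be feasible, with $\varepsilon_k\downarrow0$, $u_k\to u$ in $L^\infty$ and $v_k\rightharpoonup v$ in $L^2$. Then $\liminf2\varepsilon_k^{-2}\mathcal M(u_k)\ge\Gamma(v)$.*

(ii) *Let $\Gamma(v)<\infty$. Then there are $\tilde v\in L^\infty$, arbitrarily close to $v$ in $L^2$, and feasible controls $u_\varepsilon=u+\varepsilon\tilde v+O(\varepsilon^2)$ in $L^\infty$, such that $\limsup_{\varepsilon\downarrow0}2\varepsilon^{-2}\mathcal M(u_\varepsilon)\le\Gamma(v)$.*

*Proof.* We drop the index $i$ when dealing with one constraint, and write $h=h[v]$.

(i) Passing to a subsequence, we may assume that the lower limit is a finite limit. By (3), $(x[u_k]-x)/\varepsilon_k\to h$ in $C^{q-1}$. Hence $h\ge0$ on $I$ and $\int h\,d\eta=0$, so that $v\in\mathcal C$.

Let $\tau\in S^0$ and $L:=\liminf x[u_k](\tau)/\varepsilon_k^2$. Feasibility at time $\tau+\varepsilon_ks$ gives
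$$L+s\dot h(\tau)+\tfrac12s^2\ddot x(\tau)\ge0\quad\text{for all }s\in\mathbb R,$$
that is, $2\nu L\ge\kappa\dot h(\tau)^2$. If $\ddot x(\tau)=0$, this forces $\dot h(\tau)=0$. If moreover $q\ge3$, averaging the constraint over the two times $\tau\pm\sqrt{\varepsilon_k}\,s$ gives
$$L+\tfrac12s^2\ddot h(\tau)+c_\tau s^4\ge0\quad\text{for all }s\in\mathbb R,$$
that is, $2\nu L\ge\kappa'(\ddot h(\tau)^-)^2$. Since $x[u_k]\ge0$, Fatou's lemma gives (i).

(ii) We make three modifications of $h$, each arbitrarily small in $H^q$. None of them increases a term of $\Gamma$, and each preserves the relations $h\ge0$ on $I$ and $h=0$ on $S$.

1) By Rolle's theorem, $h$ and its first $q-1$ derivatives vanish on the closed set $S\setminus S^0$. Multiply $h$ by a cutoff $\chi$ given by Lemma A.1. For $\tau\in S^0$ we have $(\chi h)'(\tau)=\chi(\tau)\dot h(\tau)$. If $\kappa'>0$, then $\dot h(\tau)=0$, so that $(\chi h)''(\tau)=\chi(\tau)\ddot h(\tau)$. We may thus assume that $h=0$ near $S\setminus X$, where $X\subset S^0$ is finite.

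2) Let $\tau\in X$. If $\kappa'=\infty$, then $\dot h(\tau)=0$ and $\ddot h(\tau)\ge0$. In that case we make $\ddot h(\tau)$ positive by adding $(t-\tau)^2$ times a small nonnegative bump. Let $P_\tau$ be the Taylor polynomial of $h$ at $\tau$, of degree $q-1$. There are two cases.

- (a) Either $\ddot x(\tau)>0$, or $0<\kappa'<\infty$. Then $\tau$ is isolated in $I$.
- (b) Otherwise, $P_\tau\ge0$ near $\tau$. (If $q=2$, then $P_\tau=0$.)

Apply Lemma A.1 to $h-P_\tau$ and the set $\{\tau\}$. This replaces $h$, close to $\tau$, by a pointwise convex combination of $h$ and $P_\tau$. We may thus assume that $h=P_\tau$ near $\tau$.

3) Now $h$ is smooth on an open neighborhood $U$ of $S$. Shrinking $U$, it is nonnegative near every point of $I\cap U$ other than the points of type (a). Let $\chi\in C_c^\infty(U;[0,1])$ equal $1$ near $S$, and let $h^\sharp>h$ be smooth and close to $h$ in $H^q$. Then $\tilde h:=\chi h+(1-\chi)h^\sharp$ is smooth and equals $h$ near $S$. It is nonnegative near every point of $I$ that is not of type (a).

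For small $\varepsilon$, the function $x+\varepsilon\tilde h$ is therefore nonnegative outside fixed small neighborhoods of the points of type (a). Let $-m_\tau(\varepsilon)$ be its minimum on the neighborhood of $\tau$. A Taylor expansion gives
$$2\nu_\tau m_\tau(\varepsilon)=\varepsilon^2\big(\kappa\dot h(\tau)^2+\kappa'(\ddot h(\tau)^-)^2\big)+o(\varepsilon^2).$$
Let $b_\tau\ge0$ be smooth, equal to $1$ on that neighborhood and to $0$ on $S\setminus\{\tau\}$. Then $x_\varepsilon:=x+\varepsilon\tilde h+\sum_\tau m_\tau(\varepsilon)b_\tau$ is nonnegative, and $\int x_\varepsilon\,d\eta=\sum_\tau\nu_\tau m_\tau(\varepsilon)$.

Do this for each $i$. Take $v^\circ\in L^\infty$ close to $v$ in $L^2$, and set $\tilde v:=v^\circ+R(\tilde h-h[v^\circ])$. Consider the map $\tilde u\mapsto(x_i[\tilde u]|_{O_i})_i$, from $L^\infty$ to the restrictions of $W^{q_i,\infty}$ functions, with the quotient norm. It is smooth, and its derivative at $u$ is onto by Lemma 2.1. Its value at $u+\varepsilon\tilde v$ differs from $(x_{i,\varepsilon})_i$ by $O(\varepsilon^2)$. The Lyusternik-Graves theorem gives $u_\varepsilon=u+\varepsilon\tilde v+O(\varepsilon^2)$ with $x_i[u_\varepsilon]=x_{i,\varepsilon}$ on $O_i$. Outside $O_i$, constraint $i$ remains inactive. □

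**Corollary 3.1.** *Growth with constant $\alpha\ge0$ implies $\Omega\ge\alpha\|\cdot\|^2$. Conversely, if $0\le\alpha<\gamma$ and $\Omega(v)>\alpha\|v\|^2$ for all $v\ne0$, then growth holds with a constant larger than $\alpha$.*

*Proof.* The first assertion follows from (2), Proposition 3.1(ii) and the continuity of $Q$. If the second fails, (2) gives feasible $u_k=u+\varepsilon_kv_k\to u$ in $L^\infty$, with $\|v_k\|=1$, $v_k\rightharpoonup v$ and
$$\limsup\big(Q(v_k)-\alpha+2\varepsilon_k^{-2}\mathcal M(u_k)\big)\le0 .$$
By (L), $v\ne0$. By (L) and Proposition 3.1(i), $\Omega(v)\le\alpha\|v\|^2$, a contradiction. □

## 4 The Jacobi and Riccati Tests

**Definition 4.1.** A *sample* $\Delta$ is a finite list of terms of the following types. Each has a finite weight $w\ge0$, and each triple (type, constraint, time) occurs at most once.

| Type | Term | Allowed times and weights |
|---|---|---|
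| I | $w\,h_i(t)^2$ | $t\in S_i$ |
| II | $w\,\dot h_i(t)^2$ | $t\in S_i^0$, $w\le\kappa_{it}$ |
| III | $w\,(h_i(t)^-)^2$ | $t\in I_i\setminus S_i$ |
| IV | $w\,(\ddot h_i(t)^-)^2$ | $t\in S_i^0$, $0<w\le\kappa'_{it}$ |

Let $\Gamma_\Delta(v)$ be the sum of these terms for $h=h[v]$, and set $\Omega_\Delta:=Q+\Gamma_\Delta$. A sequence of samples is *exhausting* if $\Gamma_{\Delta_k}\uparrow\Gamma$ pointwise.

Each $\Gamma_\Delta$ is weakly continuous and at most $\Gamma$. To obtain an exhausting sequence, enumerate countable dense subsets of $S_i$ and $I_i\setminus S_i$, and let the weights increase to their upper limits. Under (SC), only types I and II occur.

By (1), the $k$-th term of a sample has the form $w_k[b_kz_v(t_k)]_k^2$. Here $b_k=-g^{(l)}_{i,y}(y(t_k))$ for some $l\le2$, and $[s]_k$ stands for $s$ (types I, II) or $s^-$ (types III, IV). The *Jacobi system* of $\Delta$ is

$$\begin{aligned}&\dot z=f_yz+f_uv,\qquad H_{uu}v+H_{uy}z+f_u^*\pi=0,\qquad \pi(T)=\phi_{yy}z(T),\\ &-d\pi=(f_y^*\pi+H_{yy}z+H_{yu}v)\,dt+\sum_ig_{i,yy}z\,d\eta_i+\sum_kw_kb_k^*[b_kz]_k\,\delta_{t_k}.\end{aligned}\tag{4}$$

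It has a unique solution for each value of $z(T)\in\mathbb R^n$. A time $s\in[0,T)$ is *conjugate for* $\Delta$ if some solution satisfies $z(T)\ne0$ and $z(s)=0$. (Since the final state is free, such times are also called focal.) When only types I and II occur, the *Riccati equation* of $\Delta$ is

$$\begin{aligned}-dP={}&\big(f_y^*P+Pf_y+H_{yy}-(H_{yu}+Pf_u)H_{uu}^{-1}(H_{uy}+f_u^*P)\big)dt\\&+\sum_ig_{i,yy}\,d\eta_i+\sum_kw_kb_k^*b_k\,\delta_{t_k},\qquad\qquad P(T)=\phi_{yy}.\end{aligned}\tag{5}$$

In the unknown $P(t)-\sum_i\int_{(t,T]}g_{i,yy}\,d\eta_i$, this is an ordinary differential equation with bounded coefficients and finitely many prescribed jumps.

**Theorem 4.1.** *Under (A0)-(A4), the following are equivalent:*

(i) *quadratic growth holds;*

(ii) *some sample has no conjugate time in $[0,T)$;*

(iii) *in every exhausting sequence, all but finitely many samples have no conjugate time in $[0,T)$.*

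*If (SC) holds, they are also equivalent to:*

(iv) *for some sample, (5) has a bounded solution on $[0,T]$.*

**Lemma 4.1.** *A sample $\Delta$ has no conjugate time if and only if $\Omega_\Delta(v)>0$ for all $v\neq0$.*

*Proof.* Identify $L^2(s,T)$ with the functions vanishing on $[0,s]$. The functional $\Omega_\Delta$ is $C^1$ and positively homogeneous of degree two. By integration by parts, its stationary points on $L^2(s,T)$ correspond to the solutions of (4) on $[s,T]$ with $z(s)=0$. If $s$ is conjugate, we obtain a stationary point $v\ne0$, and $\Omega_\Delta(v)=0$ by Euler's identity.

Conversely, suppose that $\Omega_\Delta$ is not positive. Let $s$ be the supremum of the times $s'$ such that $L^2(s',T)$ contains a unit vector with $\Omega_\Delta\le0$. By (L), a weak limit of such vectors is a nonzero $v\in L^2(s,T)$ with $\Omega_\Delta(v)\le0$. In particular $s<T$. By density and the definition of $s$, $\Omega_\Delta\ge0$ on $L^2(s,T)$. So $v$ is a minimizer on this space, and it yields a solution of (4) with $z(s)=0$. Since $v\ne0$, uniqueness for (4) gives $z(T)\ne0$. □

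*Proof of Theorem 4.1.* Clearly (iii) implies (ii). If (ii) holds, then $\Omega\ge\Omega_\Delta>0$ outside $0$, and Corollary 3.1 gives (i).

Suppose that (iii) fails. By Lemma 4.1, there are unit vectors $v_k$ with $\Omega_{\Delta_k}(v_k)\le0$ and $v_k\rightharpoonup v$, along a subsequence. By (L) and monotonicity, $v\ne0$ and $\Omega_{\Delta_j}(v)\le0$ for every $j$. Hence $\Omega(v)\le0$, and (i) fails by Corollary 3.1.

Under (SC), system (4) is linear. Let $(Z,Y)$ be its matrix solution for $(z,\pi)$ with $Z(T)=\mathrm{Id}$. If there is no conjugate time, $Z$ is invertible on $[0,T]$ and $P=YZ^{-1}$ solves (5). Conversely, if $P$ solves (5), the substitution $\pi=Pz$ reduces (4) to a linear equation for $z$. Then $Z$ is a fundamental matrix, and so it is invertible. □

## 5 The Index Theorem

We assume (SC) in this section and the next one. Then $\Gamma$ is a quadratic form on the subspace where it is finite.

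### 5.1 Statement

Set
$$V_s:=\{v\in L^2(s,T):\ \Gamma(v)<\infty\}.$$
A *Jacobi field issued from* $s$ is a stationary point of the accessory problem on $[s,T]$ with zero initial state. In other words, it is an element $v\in V_s$ such that $\Omega(v,\cdot)=0$ on $V_s$. Let $\operatorname{nul}(s)$ be the dimension of the space of these fields.

The time $s$ is *conjugate for the extremal* if $\operatorname{nul}(s)>0$. Its *multiplicity* is $\operatorname{nul}(s)-\operatorname{nul}(s^+)$. We count in this way because a Jacobi field may vanish on an interval, and we make no controllability assumption. Multiplicities for a sample are defined in the same way, with $\operatorname{nul}(s)=\dim\ker Z(s)$.

The *extended index* of a quadratic form is the largest dimension of a subspace on which it is nonpositive. Let $\mu$ be the extended index of $\Omega$ on $V_0$.

**Theorem 5.1.** *Assume (A0)-(A4) and (SC).*

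(i) *The function $\operatorname{nul}$ is a step function. The number $\mu$ is finite, and equals the index plus the nullity of $\Omega$. It also equals the number of conjugate times in $[0,T)$, counted with multiplicity. Denote these times by $s_1\ge\dots\ge s_\mu$.*

(ii) *Every sample has at least $\mu$ conjugate times, counted with multiplicity. Along an exhausting sequence their number is eventually $\mu$, and the $j$-th largest decreases to $s_j$.*

(iii) *Quadratic growth holds if and only if the extremal has no conjugate time. If $u$ is a local solution, then $\mu=\operatorname{nul}(0)$. In particular, if $0$ is not conjugate, then $u$ is a local solution if and only if there is no conjugate time in $(0,T)$.*

The proof rests on a reduction to a matrix of fixed size, which is also used in section 6.

### 5.2 Reduction to a matrix

Let $\mathcal E$ be the space of controls that are constant on each of $N_0$ equal subintervals of $[0,T]$, and let $\Pi$ be the orthogonal projection on $\mathcal E$. Since $f_u$ has bounded variation, integration by parts and Gronwall's lemma give
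$$\|z_v\|_\infty\le C\sup_t\Big|\int_0^tv\Big|\le C\big(\|\Pi v\|+N_0^{-1/2}\|v\|\big).$$
Also $Q(v)\ge\gamma\|v\|^2-C\|z_v\|_\infty\|v\|$. We can therefore fix structural constants $N_0$ and $c\ge1$ such that
$$Q^+(v):=Q(v)+c\|\Pi v\|^2\ge\tfrac\gamma2\|v\|^2 .$$

Let $\Theta:L^2\to[0,\infty]$ be weakly lower semicontinuous, and quadratic on the subspace where it is finite. Define a quadratic form on $\mathcal E$ by
$$G_\Theta(a):=\max_{v\in L^2}\big\{2\langle a,v\rangle-Q^+(v)-\Theta(v)\big\}.$$
The maximizer is unique and depends linearly on $a$.

**Lemma 5.1.** (i) *For $b>0$, the forms $Q^++\Theta-b\|\Pi\cdot\|^2$ and $b^{-1}\|\cdot\|^2-G_\Theta$ have the same index, nullity and extended index.*

(ii) *If $\Theta_k\uparrow\Theta$, then $G_{\Theta_k}\downarrow G_\Theta$.*

*Proof.* (i) Consider the form $Q^+(v)+\Theta(v)-2\langle a,v\rangle+b^{-1}\|a\|^2$ in the pair $(v,a)$. Completing the square in $a$ writes it as the direct sum of the first form and a positive definite one. Completing the square in $v$ does the same with the second form.

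(ii) The maximizers $v_k$ are bounded. A weak cluster point $v$ satisfies $2\langle a,v\rangle-Q^+(v)-\Theta_j(v)\ge\lim_kG_{\Theta_k}(a)$ for each $j$. Let $j\to\infty$. The opposite inequality is obvious. □

*Proof of Theorem 5.1.* Let $G_s$ be the form associated with the restriction of $\Gamma$ to $L^2(s,T)$, extended by $+\infty$. It is nonincreasing in $s$, vanishes at $s=T$, and is left continuous by Lemma 5.1(ii).

We check that it is right continuous. Let $v\in V_s$, and let $\chi_\delta$ be given by Lemma A.1 for the set $[0,s]$. Put
$$\hat v:=v\,\mathbf 1_{(s+\delta,T)},\qquad v_\delta:=\hat v+R\big(\chi_\delta h[v]-h[\hat v]\big).$$
By Lemma 2.1, $v_\delta$ vanishes on $[0,s+\delta]$, and $v_\delta\to v$ in $L^2$ as $\delta\downarrow 0$. Since $h_i[v_\delta]=\chi_\delta h_i[v]$ on $O_i$, we have $\Gamma(v_\delta)\le\Gamma(v)$. Right continuity follows.

The eigenvalues $\lambda_1(s)\ge\lambda_2(s)\ge\dots$ of $cG_s$ are thus continuous, nonincreasing and zero at $T$. By Lemma 5.1(i) with $b=c$,
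$$\mu=\#\{j:\lambda_j(0)\ge1\},\qquad \operatorname{nul}(s)=\#\{j:\lambda_j(s)=1\}.$$
The set $\{\lambda_j=1\}$ is empty for $j>\mu$. For $j\le\mu$ it is a nonempty closed interval, possibly a point, with right end $s_j<T$. Hence $\operatorname{nul}(s)-\operatorname{nul}(s^+)=\#\{j:s_j=s\}$, which proves (i).

The same argument applies to a sample. There, right continuity is immediate, and the null space on $L^2(s,T)$ is isomorphic to $\ker Z(s)$ by the proof of Lemma 4.1. The eigenvalues for a sample are at least $\lambda_j(s)$, and they decrease to $\lambda_j(s)$ along an exhausting sequence. This gives (ii).

By Corollary 3.1, quadratic growth is equivalent to $\mu=0$, and at a local solution $\Omega$ has index zero. This gives (iii). □

## 6 The Number of Jumps

The compactness argument in Theorem 4.1 gives no control on the size of the sample. The next theorem bounds it independently of the junction structure.

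**Theorem 6.1.** *Assume (A0)-(A4) and (SC). There is a structural constant $C$ such that the following holds for $0<\alpha\le1$.*

(i) *If growth holds with constant $\alpha$, then there is a sample with at most $C\alpha^{-1/2}$ terms for which the Riccati equation (5) has a bounded solution on $[0,T]$.*

(ii) *More generally, if $\Omega\ge\alpha\|\cdot\|^2$ on a subspace of codimension $\mu$ in $V_0$, then some sample with at most $C\alpha^{-1/2}$ terms has exactly $\mu$ conjugate times, counted with multiplicity.*

It is a consequence of the following approximation result.

**Proposition 6.1.** *Under the same assumptions, for $0<\varepsilon\le1$ there is a sample $\Delta$ with at most $C/\varepsilon$ terms such that $G_{\Gamma_\Delta}\le G_\Gamma+\varepsilon^2\|\cdot\|^2$.*

*Proof of Theorem 6.1.* Under the hypothesis of (ii), the form $Q^++\Gamma-(c+\alpha)\|\Pi\cdot\|^2$ has index at most $\mu$. By Lemma 5.1(i), at most $\mu$ eigenvalues of $G_\Gamma$ exceed $1/(c+\alpha)$. Apply Proposition 6.1 with
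$$\varepsilon^2=\frac{\alpha}{2c(c+1)}<\frac1c-\frac1{c+\alpha}.$$
Then at most $\mu$ eigenvalues of $G_{\Gamma_\Delta}$ are at least $1/c$. By Theorem 5.1 and its proof, $\Delta$ has exactly $\mu$ conjugate times. Assertion (i) is the case $\mu=0$, by Corollary 3.1 and the proof of Theorem 4.1. □

Sections 6.1 to 6.3 prove Proposition 6.1. It is enough to obtain an error $C\varepsilon^2$, since $\varepsilon$ may then be divided by a structural constant.

### 6.1 Knots and multipliers

By Lemma 5.1(ii), some sample $\Delta_0$, of uncontrolled size, satisfies $G_{\Gamma_{\Delta_0}}\le G_\Gamma+\varepsilon^2\|\cdot\|^2$. Let $\mathcal T_i\subset S_i$ be the set of times of its terms for constraint $i$. We call these times *$i$-knots*. Let $w_{i\tau}$ be the weights of its terms of type II, with $w_{i\tau}=0$ if there is no such term.

For a family $\mathcal T'$ of subsets $\mathcal T_i'\subset\mathcal T_i$, set
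$$\Theta_{\mathcal T'}(v):=\sum_i\sum_{\tau\in\mathcal T_i'}w_{i\tau}\dot h_i[v](\tau)^2\quad\text{if }h_i[v]=0\text{ on }\mathcal T_i'\text{ for all }i,$$
and $\Theta_{\mathcal T'}(v):=+\infty$ otherwise. Write $G_{\mathcal T'}$ for the associated form.

We have $\Theta_{\mathcal T}\ge\Gamma_{\Delta_0}$. Also, $\Theta_{\mathcal T'}$ is an increasing limit of functionals $\Gamma_\Delta$ having at most two terms per knot of $\mathcal T'$. By Lemma 5.1(ii), it suffices to find $\mathcal T'$ with at most $C/\varepsilon$ knots such that

$$G_{\mathcal T'}\le G_{\mathcal T}+C\varepsilon^2\|\cdot\|^2. \tag{6}$$

Fix a unit vector $a\in\mathcal E$, and let $v$ be the maximizer in $G_{\mathcal T}(a)$. Set $h_i:=h_i[v]$ and $\omega_i:=h_i^{(q_i)}$. Then $\|v\|^2+\|\omega\|^2+\Theta_{\mathcal T}(v)\le C$. There are Lagrange multipliers $\xi_{i\tau}$ such that, for all $e\in L^2$,

$$Q^+(v,e)-\langle a,e\rangle=\sum_i\zeta_i(h_i[e]),\qquad \zeta_i(\varphi):=\sum_{\tau\in\mathcal T_i}\big(\xi_{i\tau}\varphi(\tau)-w_{i\tau}\dot h_i(\tau)\dot\varphi(\tau)\big). \tag{7}$$

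Suppose that $\varphi\in H^{q_i}$ vanishes at $0$ together with its first $q_i-1$ derivatives. Taylor's formula gives

$$\zeta_i(\varphi)=\int_0^T\sigma_i\,\varphi^{(q_i)}\,dt, \tag{8}$$

where $\sigma_i$ is a polynomial of degree less than $q_i$ on each interval free of $i$-knots. Taking $e=R\varphi$ in (7) shows that $\|\sigma\|\le C$.

Insert (1) and (8) in (7), and write the terms containing $z_e$ as integrals against $e$ by means of an adjoint equation. The adjoint state has supremum and total variation at most $C$. Thus $H_{uu}v-D^*\sigma$ has the same property, where $D$ is the matrix with rows $D_i$. Using (1) again, we obtain

$$\omega=M\sigma+F,\qquad M:=DH_{uu}^{-1}D^*, \tag{9}$$

where $M$ and $F$ have supremum and total variation at most $C$. In particular, the measure
$$\Phi:=|dM|+|dF|+(1+|\sigma|^2)\,dt$$
has mass at most $C$.

### 6.2 An adaptive partition

Let $B\subset(0,T)$ be an open interval and $A\subset\{1,\dots,r\}$. The pair $(B,A)$ is *admissible* if $B\subset O_i^\rho$ for $i\in A$, and $B$ contains no $i$-knot for $i\notin A$. The block $M_{AA}$ then lies between $C^{-1}\mathrm{Id}$ and $C\,\mathrm{Id}$ on $B$, and $\sigma_{A^c}$ is polynomial on $B$. Define $\theta$ on $B$ by
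$$\theta_{A^c}:=\sigma_{A^c},\qquad\theta_A:=-M_{AA}^{-1}(M_{AA^c}\sigma_{A^c}+F_A).$$
By (9),

$$\sigma_A-\theta_A=M_{AA}^{-1}\omega_A. \tag{10}$$

For $U\subset B$, write $\operatorname{Var}_U\theta:=|d\theta|(U)$ and
$$W_A(U):=\int_U|\omega_A|^2dt+\sum_i\sum_{\tau\in\mathcal T_i\cap U}w_{i\tau}\dot h_i(\tau)^2 .$$
Define the *defect* and the *oscillation* by
$$d(B,A):=W_A(B)+|B|(\operatorname{Var}_B\theta)^2,\qquad \operatorname{osc}(B):=\min_{\bar\sigma\in\mathbb R^r}\int_B|\sigma-\bar\sigma|^2dt .$$
They satisfy

$$\operatorname{osc}(B)\le C\,d(B,A),\qquad d(B,A)\le W_A(B)+C\operatorname{osc}(B)+C\,\Phi(B)^3. \tag{11}$$

The first inequality follows from (10). For the second, the product rule gives
$$\operatorname{Var}_B\theta\le C\operatorname{Var}_B\sigma_{A^c}+C\big(1+\sup_B|\sigma_{A^c}|\big)\Phi(B).$$
By equivalence of norms on polynomials and scaling, $|B|(\operatorname{Var}_B\sigma_{A^c})^2\le C\operatorname{osc}(B)$ and $|B|(1+\sup_B|\sigma_{A^c}|)^2\le C\Phi(B)$. This proves (11).

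Call an open interval $B'$ *good* if it contains no knot, or if $d(B',A')\le\varepsilon^3$ for some $A'$ such that $(B',A')$ is admissible.

**Lemma 6.1.** *Let $(B,A)$ be admissible. One can split $B$ into good intervals by removing at most*
$$C\Big(1+\frac{d(B,A)^{1/3}+\Phi(B)}{\varepsilon}\Big)$$
*points.*

*Proof.* We use induction on the cardinality of $A$. If $A$ is empty, then $B$ is good. Let $A\neq\emptyset$ and $d:=d(B,A)$. There are four steps.

1) *Rounds.* Let $\beta_0$ be the left end of $B$. Let $\beta_k$ be the first time in $B$ such that $B_k:=(\beta_{k-1},\beta_k]$ contains at least $q_i+1$ of the $i$-knots, for every $i\in A$. This defines $B_1,\dots,B_{N-1}$, and we let $B_N$ be the rest of $B$. We call these sets rounds. By construction, in every round some $i\in A$ has at most $q_i+1$ knots.

Set $\Lambda:=(|B|(\operatorname{Var}_B\theta)^2)^{1/3}$ and
$$W_k:=W_A(B_k),\qquad \Lambda_k:=\Lambda\Big(\frac{|B_k|}{|B|}+\frac{\operatorname{Var}_{B_k}\theta}{\operatorname{Var}_B\theta}\Big),$$
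with $\Lambda_k:=0$ if $\Lambda=0$. Then $\sum_k\Lambda_k\le2d^{1/3}$. For every union $U$ of consecutive rounds,

$$|U|(\operatorname{Var}_U\theta)^2\le\Big(\sum_{B_k\subset U}\Lambda_k\Big)^3. \tag{12}$$

2) *A Caccioppoli inequality.* Let $1\le k'<k''\le N-1$. For $i\in A$, apply Lemma A.2 to $q_i+1$ consecutive $i$-knots in $B_{k'}$, and again in $B_{k''}$. We obtain a cutoff $\chi_i$ that rises from $0$ to $1$ in $B_{k'}$ and returns to $0$ in $B_{k''}$. The function $\varphi_i:=\chi_ih_i$ vanishes on $\mathcal T_i$. By Lemma A.2 and (17), for $k'\le k\le k''$,
$$\|\varphi_i^{(q_i)}\|_{L^2(B_k)}\le CW_k^{1/2},\qquad \sup_{B_k}|\varphi_i^{(q_i-1)}|\le C|B_k|^{1/2}W_k^{1/2}.$$
By (7), (8) and an integration by parts,
$$\sum_{i\in A}\int(\sigma_i-\theta_i)\varphi_i^{(q_i)}dt+\sum_{i\in A}\sum_{\tau\in\mathcal T_i}w_{i\tau}\chi_i(\tau)\dot h_i(\tau)^2=\sum_{i\in A}\int\varphi_i^{(q_i-1)}d\theta_i .$$
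On the rounds strictly between $B_{k'}$ and $B_{k''}$, we have $\chi_i=1$ for all $i\in A$. By (10), the left side is therefore at least
$$C^{-1}\sum_{k'<k<k''}W_k-C(W_{k'}+W_{k''}).$$
By (12), the right side is at most $C\sum_{k'\le k\le k''}\Lambda_k^{3/2}W_k^{1/2}$. Young's inequality gives, for a structural $C_1\ge2$,

$$\sum_{k=k'}^{k''}W_k\le C_1\Big(W_{k'}+W_{k''}+\sum_{k=k'}^{k''}\Lambda_k^3\Big). \tag{13}$$

3) *Summability of cube roots.* Fix $1\le k\le N-1$. Set $j_k:=\min(k-1,N-1-k)$, $\Sigma_j:=\sum_{|l-k|\le j}W_l$ and $\vartheta:=1-1/C_1$. For $1\le j\le j_k$, inequality (13) reads
$$\Sigma_{j-1}\le\vartheta\,\Sigma_j+\sum_{|l-k|\le j}\Lambda_l^3 .$$
Iterating, we get
$$W_k\le\vartheta^{j_k}d+C\sum_l\vartheta^{|k-l|}\Lambda_l^3 .$$
The cube root is subadditive, and $W_N\le d$. Hence the numbers $\psi_k:=W_k^{1/3}+\Lambda_k$ satisfy

$$\sum_{k=1}^N\psi_k\le C\,d^{1/3}. \tag{14}$$

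This bound does not depend on $N$.

4) *Grouping.* Going from left to right, gather consecutive rounds into maximal groups with $\sum\psi_k\le\varepsilon$. A round with $\psi_k>\varepsilon$ forms a group by itself and is called heavy. Two consecutive groups have total larger than $\varepsilon$, so by (14) there are at most $C(1+d^{1/3}/\varepsilon)$ groups. Remove their endpoints. By (12), the interior $U$ of a group satisfies $d(U,A)\le(\sum\psi_k)^3$. It is therefore good, unless the group is a heavy round.

In a heavy round $B_k$, choose $i\in A$ having at most $q_i+1$ knots there, and remove these knots. There remain at most $q_i+2$ intervals $B'$, and $(B',A\setminus\{i\})$ is admissible for each of them. By the first inequality in (11), $\operatorname{osc}(B')\le\operatorname{osc}(\operatorname{int}B_k)\le C\psi_k^3$. By the second,
$$d(B',A\setminus\{i\})^{1/3}\le C\big(\psi_k+\Phi(B')\big).$$
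Since $\psi_k>\varepsilon$, the induction hypothesis splits the heavy round into good intervals with at most $C(\psi_k+\Phi(B_k))/\varepsilon$ points. Sum over the heavy rounds and use (14). The induction has at most $r$ levels, so the final constant is structural. □

### 6.3 Deleting knots

*Proof of Proposition 6.1.* Cut $(0,T)$ into at most $C$ open intervals $B$ of length less than $\rho$. For each of them, the set $A$ of constraints having a knot in $B$ makes $(B,A)$ admissible, and $d(B,A)\le C$ by (11). By Lemma 6.1, we can split $(0,T)$ into good intervals with at most $C/\varepsilon$ points. The defects of the good intervals that contain knots add up to at most $C\varepsilon^2$.

Retain the knots that are division points. In each good interval, and for each $i$, retain also the first $q_i+1$ and the last $q_i+1$ of the $i$-knots. This makes at most $C/\varepsilon$ knots. Let $\mathcal T'\subset\mathcal T$ be any family containing them.

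Suppose that a good interval $B$ contains more than $2q_i+2$ of the $i$-knots. Lemma A.2, applied to the two retained clusters, gives a cutoff supported in $B$ and equal to $1$ between them. Let $\chi_i$ be the sum of these cutoffs over all such $B$. Near each $i$-knot, $\chi_i$ is constant and equal to $0$ or $1$. It equals $1$ on $\mathcal T_i\setminus\mathcal T_i'$. By the bound on the defects,

$$\Theta_{\mathcal T}(v)-\Theta_{\mathcal T'}(v)\le\sum_i\sum_{\tau\in\mathcal T_i,\ \chi_i(\tau)=1}w_{i\tau}\dot h_i(\tau)^2\le C\varepsilon^2. \tag{15}$$

Let $\Theta_{\mathcal T'}(e)<\infty$ and $\varphi_i:=\chi_ih_i[e]$. On each good interval $B$, the function $\varphi_i^{(q_i)}$ has zero mean. Since $h_i[e]$ vanishes at the retained knots, Lemma A.2 gives
$$\Big|\int_B\sigma_i\varphi_i^{(q_i)}dt\Big|\le C\operatorname{osc}(B)^{1/2}\,\|h_i[e]^{(q_i)}\|_{L^2(B)} .$$
Only intervals containing knots contribute. By (8), (11) and the Cauchy-Schwarz inequality, $|\zeta_i(\varphi_i)|\le C\varepsilon\|e\|$.

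On the other hand, $(1-\chi_i)h_i[e]$ vanishes on all of $\mathcal T_i$. Hence
$$\zeta_i\big((1-\chi_i)h_i[e]\big)=-\sum_{\tau\in\mathcal T_i',\ \chi_i(\tau)=0}w_{i\tau}\dot h_i(\tau)\,\dot h_i[e](\tau).$$
Add $\Theta_{\mathcal T'}(v,e)$ to both sides of (7). The terms with $\chi_i(\tau)=0$ cancel, and the others are estimated by (15) and the Cauchy-Schwarz inequality. We obtain

$$\big|(Q^++\Theta_{\mathcal T'})(v,e)-\langle a,e\rangle\big|\le C\varepsilon\,\big((Q^++\Theta_{\mathcal T'})(e)\big)^{1/2}. \tag{16}$$

Now let $a$ run over an orthonormal basis of $\mathcal E$, and let $\mathcal T'$ be the union of the retained families. Since $\dim\mathcal E$ is structural, $\mathcal T'$ has at most $C/\varepsilon$ knots. Since $v$ is linear in $a$, both (16) and the bound $\Theta_{\mathcal T}(v)-\Theta_{\mathcal T'}(v)\le C\varepsilon^2$ hold for every unit vector $a\in\mathcal E$. For such $a$ and every $e$ as above, expanding the square gives
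$$2\langle a,v+e\rangle-(Q^++\Theta_{\mathcal T'})(v+e)\le G_{\mathcal T}(a)+C\varepsilon^2+\sup_{X\ge0}\,(C\varepsilon X-X^2).$$
This proves (6), and the proposition. □

### 6.4 Optimality of the exponent

**Proposition 6.2.** *There is a family of problems, indexed by $\alpha\in(0,1)$, with a scalar control, two states and one first-order constraint, having the following properties. Assumptions (A0)-(A4) and (SC) hold with uniform structural constants, and growth holds with constant $\alpha/2$. Every sample without conjugate time has more than $\sqrt{(1-\alpha)/(5\alpha)}-1$ terms.*

*Proof.* Take $T=3$, $\dot y_1=u$, $\dot y_2=y_1$, $y(0)=(\frac12,0)$ and $g=-y_1$. With $b:=\frac{12}5(1-\alpha)$, let
$$\ell=\tfrac12u^2+y_1,\qquad\phi=-y_1-\tfrac b2\big(y_2-\tfrac13\big)^2 .$$
Then $y_1(t)=\frac12\operatorname{dist}(t,[1,2])^2$ defines an extremal, with $p=(-u,0)$ and $d\eta=\mathbf 1_{[1,2]}dt$. We have $I=S=[1,2]$, $h[v](t)=\int_0^tv$, and
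$$Q(v)=\|v\|^2-b\,\langle3-t,v\rangle^2 .$$
The orthogonal complement of $\mathcal C$ consists of the functions that are constant on $[0,1]$ and zero on $[2,3]$. The squared distance from $3-t$ to this space is $\frac1{12}+\frac13=\frac5{12}$. Thus $\Omega\ge\alpha\|\cdot\|^2$, and Corollary 3.1 gives the growth.

Consider a sample with $K$ terms, at times $t_k$, that has no conjugate time. By Lemma 4.1, $Q$ is positive definite on $\{v:h[v](t_k)=0\text{ for all }k\}$. The orthogonal complement of this subspace consists of step functions that are constant on $[0,1]$, are zero on $[2,3]$, and have at most $K+1$ steps on $[1,2]$. The squared distance from $3-t$ to it is at least $\frac5{12}+\frac1{12(K+1)^2}$. Positivity therefore requires
$$(1-\alpha)\Big(1+\frac1{5(K+1)^2}\Big)<1,$$
which is the stated bound. □

**Remark 6.1.** Theorem 6.1 bounds the number of jumps. It does not bound their weights, and the selected times depend on the problem. No selection is needed to use Theorem 4.1, since under quadratic growth any exhausting sequence succeeds after finitely many steps.

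## 7 Conclusion

Under (A0)-(A4), quadratic growth is equivalent to a Jacobi condition for a differential system with finitely many jumps, whatever the structure of the contact sets. Under (SC) as well, the classical equivalence between growth, absence of conjugate times and solvability of a Riccati equation holds for pure state constraints of any orders. The index theorem also holds, and the worst-case number of jumps is of exact order $\alpha^{-1/2}$.

Without (SC), we have no bound on the size of the sample. Final state constraints, contact at the final time and mixed constraints have not been treated.

## A Appendix

**Lemma A.1.** *Let $h\in H^q(0,T)$ vanish, together with its first $q-1$ derivatives, on a closed set $X$. There are smooth functions $\chi_\delta$ with values in $[0,1]$, depending only on $X$ and $\delta$, such that $\chi_\delta h\to h$ in $H^q$ as $\delta\downarrow0$. They equal $0$ within distance $\delta$ of $X$, and $1$ beyond distance $3\delta$.*

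*Proof.* Mollify the indicator function of $\{\operatorname{dist}(\cdot,X)>2\delta\}$, so that $|\chi_\delta^{(l)}|\le C_l\delta^{-l}$. The set $U_\delta:=\{0<\operatorname{dist}(\cdot,X)<3\delta\}$ is a union of disjoint intervals of length at most $6\delta$, each with an endpoint in $X$. By Poincaré's inequality, $\|h^{(l)}\|_{L^2(U_\delta)}\le(6\delta)^{q-l}\|h^{(q)}\|_{L^2(U_\delta)}$. Also $h^{(q)}=0$ a.e. on $X$. Leibniz' rule gives $\|(1-\chi_\delta)h\|_{H^q}\le C_q\|h^{(q)}\|_{L^2(U_\delta)}$ for $\delta\le1$, and the right side tends to $0$. □

If $h\in H^q$ has $q$ distinct zeros in an interval $B$, then each $h^{(l)}$ with $l<q$ vanishes somewhere in $B$, by Rolle's theorem. Successive integrations give

$$\sup_B|h^{(l)}|\le|B|^{q-l-1/2}\,\|h^{(q)}\|_{L^2(B)},\qquad l<q. \tag{17}$$

**Lemma A.2.** *Let $t_0<\dots<t_q$. There is a smooth function $\chi$ that increases from $0$ to $1$ on a compact subinterval of one of the gaps $(t_{l-1},t_l)$, and is constant on either side of it, with the following property. For every $h\in H^q$ vanishing at $t_0,\dots,t_q$,*
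$$\|(\chi h)^{(q)}\|_{L^2(t_0,t_q)}\le C_q\|h^{(q)}\|_{L^2(t_0,t_q)},$$
*where $C_q$ depends only on $q$. The same bound holds for $1-\chi$.*

*Proof.* Set $L:=t_q-t_0$. The largest gap has length at least $L/q$. Let $\chi$ vary on its middle third, with $|\chi^{(l)}|\le C_qL^{-l}$ for $l\le q$. Apply Leibniz' rule and (17). □
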